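\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newenvironment{ProofOf}[1]{\medskip\par\noindent{\bf Proof of #1:\,}}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\allowdisplaybreaks
\begin{document}

\title{Information Freshness in Dynamic Gossip Networks at All Switching Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends updates to $n$ nodes that gossip over Poisson links, while an irreducible continuous time Markov chain (CTMC) switches the network among $K$ topologies. For arbitrary topologies and transition rates, we determine the long-term average version age of every node within a factor linear in $K$. The age is comparable to a weighted sum of expected distances in one static layered graph, in which a change of layer costs a mean hitting time of the CTMC. The order in $K$ is optimal in both directions of this comparison. We then consider two topologies with static ages $f_1(n)\ll f_2(n)$ and holding times of order $h(n)$. Earlier work asserts that the age is $\Theta(f_1)$ when $h=O(f_1)$. We recover the upper bound and show that the lower bound fails: for suitable topologies with polynomial static ages, every order between $h+\log n$ and $f_1$ occurs. When $h=\Omega(f_1)$ and all nodes have age $O(f_2)$ in the second topology, the age is $\Theta(\min\{h,f_2\})$. For a fixed number of bounded-degree topologies with comparable link rates and a single switching time scale, we obtain a deterministic formula for the order of the age.
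\end{abstract}

\section{Introduction}\label{sec: introduction}
Vehicles, drones and sensors often learn about a changing environment by passing updates to their neighbors. In such systems the links change as well, and they may do so while an update is still in transit. A change of topology can stall the update, but it can also give the update a route that no single topology contains. Both effects influence how fresh the information at a node is.

Freshness is commonly measured by the age of information \cite{kaul}. We use its discrete counterpart, the version age, which counts the source versions that a node has missed. Yates \cite{yates} analyzed this metric in static gossip networks and showed that it is $\Theta(\log n)$ in the fully-connected network. On the ring it is $\Theta(\sqrt n)$ \cite{buyukates,mm}. Further results are surveyed in \cite{survey}. Maranzatto and Michelen \cite{mm} identified the age in any static network with a first passage percolation time. For bounded-degree graphs, they deduced that its order is the least $r$ for which the ball of radius $r$ around the node has at least $n/r$ nodes.

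Srivastava, Maranzatto and Ulukus introduced the model in which a CTMC selects the topology. In \cite{varying} they obtained logarithmic age when one topology is fully-connected and the transition rates are constant. In \cite{dynamic}, which is our starting point, they considered two arbitrary topologies with static ages $f_1=o(f_2)$ and holding times of order $h$. Their main theorem \cite[Theorem~1]{dynamic} asserts that the age is $\Theta(f_1)$ if $h=O(f_1)$. Their second theorem states that a typical set of nodes has age $\Theta(f_2)$ if $h=\Omega(n\log n)$. Between these ranges, they give only the bound $O(f_2)$. Later work treats particular networks, such as fully-connected cells served by a moving drone \cite{drone} and rings with non-Poisson updates \cite{nonpoisson}.

In this paper, we remove the restrictions on the speed and the form of the switching. Our contributions are as follows.
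\begin{itemize}
\item For any $K$ topologies and any irreducible CTMC, Theorem~\ref{thm: main} places the age of each node $i$ between $\Psi_i/(4K-2)$ and $3K\Psi_i$, where $\Psi_i$ is defined by shortest paths in a static graph with random lengths. The CTMC need not be reversible, and its rates may have different orders. For fixed $K$, as assumed in \cite{varying,dynamic}, this determines the age up to constant factors.
\item For two topologies, Theorem~\ref{thm: two} bounds the age above and below in terms of static ages. When the two holding times have the same order, it gives a necessary and sufficient condition for the age to be $O(f_1)$. It also shows that the whole network has age $\Theta(f_2)$ once $h=\Omega(n)$, and it settles the intermediate range when all nodes have age $O(f_2)$ in topology 2.
\item Theorem~\ref{thm: range} shows that the lower bound in \cite[Theorem~1]{dynamic} is false in general. Switching between two topologies of polynomial age can give logarithmic age.
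\item Theorem~\ref{thm: balls} extends the ball-growth rule of \cite{mm} to switching networks with fixed $K$, bounded degrees, comparable link rates and one switching time scale.
\end{itemize}

We build on the percolation representation of \cite{mm}, and on the idea in \cite{varying,dynamic} of running a static network only during the time spent in one state. Costs for changing layers appear as a modeling assumption for multiplex networks in \cite{min}, whereas here they are derived from the CTMC. The difference between the earliest journey in a random temporal graph and a journey chosen without foresight is studied in \cite{akrida}. The main step of our proof shows that, in the present model, foresight of the CTMC gains at most a factor $4K-2$, provided that only the time spent in the initial state is counted.

\section{System Model and the Version Age Metric}\label{sec: model}
We use the model of \cite{dynamic}. A source $n_0$ creates new versions according to a Poisson process $N_0$ of rate $\lambda_e$. It transmits to each node of $\mathcal N=\{1,\ldots,n\}$ at rate $\lambda/n$. There are $K$ topologies $G_k$, indexed by $\mathcal K=\{1,\ldots,K\}$. While $G_k$ is in use, node $j$ transmits to node $j'$ at rate $\lambda^{(k)}_{j,j'}\ge0$, where $\sum_{j'}\lambda^{(k)}_{j,j'}=\lambda$. These rates need not be symmetric. We also write $\lambda^{(k)}_{n_0,j}=\lambda/n$.

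The topology in use at time $t$ is the state $\sigma_t$ of an irreducible CTMC on $\mathcal K$, with generator $Q=(q_{kl})$ and stationary distribution $\pi$. Given $\sigma$, the transmissions form independent Poisson processes with the rates above, and $N_0$ is independent of everything else. We write $\E_k$ and $\E_\pi$ for expectations when $\sigma_0=k$ and $\sigma_0\sim\pi$, and similarly for probabilities. Let $L_k(t)$ be the time spent in state $k$ during $[0,t]$. Let $H_{kl}$ be the mean time to hit $l$ from $k$, with $H_{kk}=0$. By the strong Markov property, $H$ satisfies the triangle inequality.

Every node starts with version $0$ and keeps the newest version it has received, denoted by $N_i(t)$ for node $i$. The version age of $i$ is $X_i(t)=N_0(t)-N_i(t)$. The long-term average version ages of the node and of the network are
\begin{align}
v_i=\lim_{t\to\infty}\E[X_i(t)],\qquad v=\frac1n\sum_{i\in\mathcal N}v_i .
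\end{align}
We denote the same quantities by $v_i^{(k)}$ and $f_k$ for the static network $G_k$. We denote them by $\bar v_i$ and $\bar f$ for the \emph{averaged network}, which is the static network with rates $\sum_k\pi_k\lambda^{(k)}_{j,j'}$.

A \emph{link} is a triple $a=(j,j',k)$ with $\lambda^{(k)}_{j,j'}>0$. It goes from $j$ to $j'$, and it has rate $\lambda^{(k)}_{j,j'}$ and \emph{label} $k$. It is a source link if $j=n_0$, and a gossip link otherwise. A \emph{route} to $i$ is a sequence of links, with any labels, that forms a path from $n_0$ to $i$ without repeated nodes.

In asymptotic statements, $\lambda$ and $\lambda_e$ are fixed, while the topologies and $Q$ depend on $n$. Implied constants are uniform over the nodes, and may depend on the constants in the hypotheses. As in \cite{dynamic}, our running example has a fully-connected $G_1$ and a ring $G_2$, so that $f_1=\Theta(\log n)$ and $f_2=\Theta(\sqrt n)$.

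\section{Switching at Arbitrary Rates}\label{sec: general}
In this section, we replace the CTMC by two deterministic charges. A link with label $k$ is slowed by the factor $1/\pi_k$, and a change of label from $k$ to $l$ costs $H_{kl}$.

\begin{definition}\label{def: psi}
Let $\xi=(\xi_a)$ be independent exponential random variables, independent of $\sigma$, where $\xi_a$ has the rate of link $a$. For $k\in\mathcal K$ and a route $\gamma=(a_1,\ldots,a_m)$ with labels $k_1,\ldots,k_m$, put $k_0=k_{m+1}=k$ and
\begin{align}\label{eq: cost}
c_k(\gamma)=\sum_{r=1}^{m}\frac{\xi_{a_r}}{\pi_{k_r}}+\sum_{r=0}^{m}H_{k_rk_{r+1}} .
\end{align}
Let $D_i(k)$ be the minimum of $c_k(\gamma)$ over routes to $i$, and let
\begin{align}\label{eq: psi}
\Psi_i=\lambda_e\sum_{k\in\mathcal K}\pi_k^2\,\E[D_i(k)] .
\end{align}
\end{definition}

By the triangle inequality, allowing repeated nodes does not change this minimum. Thus $D_i(k)$ is the distance from $(n_0,k)$ to $(i,k)$ in a static graph on $(\mathcal N\cup\{n_0\})\times\mathcal K$. In this graph, a link $a=(j,j',l)$ is an edge of length $\xi_a/\pi_l$ from $(j,l)$ to $(j',l)$, and an edge of length $H_{ll'}$ leads from $(j,l)$ to $(j,l')$.

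Fix a node $i$. A \emph{journey} is a sequence of transmissions, at increasing times, along a path from $n_0$ to $i$. Let $F(s)$ be the least $t$ such that $(s,t]$ contains a journey, and let $T=F(0)$. Direct transmissions from the source give $\Prob_k[T>t]\le e^{-\lambda t/n}$.

We use four lemmas, whose proofs are in the Appendix. Lemmas~\ref{lem: age} and~\ref{lem: routes} adapt \cite[Theorem~2]{mm} to switching networks. Lemma~\ref{lem: local} shows that it is enough to count the time spent in the initial state. Lemma~\ref{lem: chain} contains the classical occupation identity \cite[Chapter~2]{aldousfill} and a form of Foster's theorem for Markov chains (see \cite{tetali,aldousfill}). We claim no novelty for Lemma~\ref{lem: chain}.

\begin{lemma}\label{lem: age}
For every initial distribution of the CTMC, the limit $v_i$ exists and equals $\lambda_e\E_\pi[T]$.
\end{lemma}

\begin{lemma}\label{lem: routes}
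For a link $a$ with label $k$, let $\phi_a(t)=\min\{u: L_k(u)=L_k(t)+\xi_a\}$. Conditionally on $\sigma$, the time $T$ has the same distribution as
\begin{align}\label{eq: representation}
\min_{(a_1,\ldots,a_m)}\ \phi_{a_m}\circ\cdots\circ\phi_{a_1}(0),
\end{align}
where the minimum is over routes to $i$.
\end{lemma}

\begin{lemma}\label{lem: local}
Let $M=\sum_k\pi_k\E_k[L_k(T)]$. Then $M\le\E_\pi[T]\le3KM$.
\end{lemma}

\begin{lemma}\label{lem: chain}
Let $J_{ll'}(t)$ count the jumps from $l$ to $l'$ in $[0,t]$.
\begin{enumerate}
\item If $S$ is a stopping time of $\sigma$ with $\E_k[S]<\infty$ and $\Prob_k[\sigma_S=k]=1$, then $\E_k[L_l(S)]=\pi_l\E_k[S]$ for all $l$, and $\E_k[J_{ll'}(S)]=\pi_lq_{ll'}\E_k[S]$ for $l\ne l'$.
\item For $x>0$, the time $S_x=\min\{u:L_k(u)=x\}$ is such a stopping time, and $\E_k[S_x]=x/\pi_k$.
\item $\sum_{l\ne l'}\pi_lq_{ll'}H_{ll'}\le K-1$.
\end{enumerate}
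\end{lemma}

Our main result is the following.

\begin{theorem}\label{thm: main}
For any $K$ topologies, any irreducible CTMC on $\mathcal K$, and any node $i$,
\begin{align}\label{eq: main}
\frac{\Psi_i}{4K-2}\ \le\ v_i\ \le\ 3K\,\Psi_i .
\end{align}
\end{theorem}

Corollary~\ref{cor: optimal} below shows that neither factor can be improved in its order in $K$. Slowing the CTMC by a factor $h$ multiplies $H$ by $h$ and leaves $\pi$ unchanged, so $\Psi_i$ is nondecreasing and concave in $h$. Hence, for fixed $K$, the age is always within constant factors of a nondecreasing concave function of the switching time scale.

In our running example with holding times $\Theta(h)$, a route that starts and ends in the ring layer can stay there, at expected cost $\Theta(\sqrt n)$. It can also pay $\Theta(h)$ to use the fully-connected layer. The resulting age is $\Theta(\log n+\min\{h,\sqrt n\})$ for every $h$, as we verify in Section~\ref{sec: two}.

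\begin{Proof}
By Lemma~\ref{lem: routes}, we may compute $\E_k[L_k(T)]$ with $T$ given by \eqref{eq: representation}. We show that, for each $k$,
\begin{align}\label{eq: key}
\frac{\pi_kD_i(k)}{4K-2}\le\E_k[L_k(T)\mid\xi]\le\pi_kD_i(k).
\end{align}
Taking expectations, multiplying by $\lambda_e\pi_k$ and summing over $k$ gives $\Psi_i/(4K-2)\le\lambda_eM\le\Psi_i$. Lemmas~\ref{lem: age} and~\ref{lem: local} then give \eqref{eq: main}. For the rest of the proof, $\xi$ is fixed and $\sigma_0=k$.

For the upper bound, let $\gamma=(a_1,\ldots,a_m)$ minimize $c_k$. This route does not depend on $\sigma$. Put $t_0=0$ and $t_r=\phi_{a_r}(t_{r-1})$, and let $S$ be the first time at or after $t_m$ at which the CTMC is in state $k$. Between $t_{r-1}$ and $t_r$, the CTMC first hits $k_r$ and then accumulates time $\xi_{a_r}$ there. By item 2) of Lemma~\ref{lem: chain} and the strong Markov property, $\sigma_{t_r}=k_r$ almost surely, and
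\begin{align}
\E_k[t_r-t_{r-1}]=H_{k_{r-1}k_r}+\xi_{a_r}/\pi_{k_r}.
\end{align}
Also $\E_k[S-t_m]=H_{k_mk}$. Therefore $\E_k[S]=c_k(\gamma)=D_i(k)$. Since $T\le S$ and $\sigma_S=k$, item 1) of Lemma~\ref{lem: chain} gives $\E_k[L_k(T)]\le\E_k[L_k(S)]=\pi_kD_i(k)$.

For the lower bound, we apply the charges in \eqref{eq: cost} to the trajectory of the CTMC itself. For $x>0$, define
\begin{align}\label{eq: W}
W_x=\sum_{l}\frac{L_l(S_x)}{\pi_l}+\sum_{l\ne l'}J_{ll'}(S_x)H_{ll'} .
\end{align}
The three items of Lemma~\ref{lem: chain} give
\begin{align}\label{eq: meanW}
\E_k[W_x]\le\frac{(2K-1)x}{\pi_k}.
\end{align}

Suppose that $L_k(T)<x$, so that $T<S_x$. Let $\gamma=(a_1,\ldots,a_m)$ now be a route attaining \eqref{eq: representation}, and define $0=t_0<\cdots<t_m=T$ from it as before. The CTMC spends time $\xi_{a_r}$ in state $k_r$ during $(t_{r-1},t_r)$, and these intervals are disjoint. Thus the first sum in \eqref{eq: cost} is at most the first sum in \eqref{eq: W}.

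Next, choose $u_r\in(t_{r-1},t_r)$ with $\sigma_{u_r}=k_r$, and put $u_0=0$ and $u_{m+1}=S_x$. The CTMC is in state $k$ at $u_0$ and $u_{m+1}$. By the triangle inequality, $H_{k_rk_{r+1}}$ is at most the sum of $H_{ll'}$ over the jumps $l\to l'$ in $(u_r,u_{r+1}]$. Thus the second sum in \eqref{eq: cost} is at most the second sum in \eqref{eq: W}.

We have shown that $L_k(T)<x$ implies $D_i(k)\le c_k(\gamma)\le W_x$. Since $D_i(k)$ is determined by $\xi$, Markov's inequality and \eqref{eq: meanW} give
\begin{align}
\Prob_k[L_k(T)\ge x]\ge1-\frac{(2K-1)x}{\pi_kD_i(k)} .
\end{align}
Integrating over $0<x<\pi_kD_i(k)/(2K-1)$ proves the lower bound in \eqref{eq: key}.
\end{Proof}

\section{Fast, Intermediate and Slow Switching}\label{sec: two}
We now ask how much the static ages reveal about the switching network. Let $\tau_k$ be the minimum of $\sum_{a\in\gamma}\xi_a$ over routes $\gamma$ to $i$ that use only the label $k$. Lemmas~\ref{lem: age} and~\ref{lem: routes} with one topology give $v_i^{(k)}=\lambda_e\E[\tau_k]$, as in \cite{mm}. The next lemma collects three standard facts about static networks, which are also proved in the Appendix. By a \emph{clique} of size $s\ge2$, we mean a component in which each node transmits to each other node at rate $\lambda/(s-1)$.

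\begin{lemma}\label{lem: static}
The following hold for static networks.
\begin{enumerate}
\item $\E[\min\{\tau_k,h\}]\ge\frac12\min\{\E[\tau_k],h\}$ for all $h>0$.
\item The average age of the network is at least $\frac{\lambda_e}{\lambda}(\ln n-1)$.
\item In a clique of size $s$, the expected distance between two nodes with lengths $\xi$ is $O(\log n)$. The age of each of its nodes lies between $\frac{\lambda_en}{\lambda s}$ and $\frac{\lambda_en}{\lambda s}+O(\log n)$.
\end{enumerate}
\end{lemma}

For $K=2$, we write $h_1=1/q_{12}$ and $h_2=1/q_{21}$ for the mean holding times, so that $\pi_k=h_k/(h_1+h_2)$.

\begin{theorem}\label{thm: two}
For any two topologies, any $h_1,h_2>0$ and any node $i$,
\begin{align}
v_i&\le\frac{6v_i^{(1)}}{\pi_1}+6\pi_2\min\{v_i^{(2)},\lambda_eh_2\},\label{eq: twoupper}\\
v_i&\ge\frac1{12}\max\Big\{\bar v_i,\ \sum_{k=1}^2\pi_k\min\{v_i^{(k)},\lambda_eh_k\}\Big\}.\label{eq: twolower}
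\end{align}
\end{theorem}

In our running example, Theorem~\ref{thm: two} and item 2) of Lemma~\ref{lem: static} show that, whenever $h_2=O(h_1)$,
\begin{align}
v=\Theta\Big(\log n+\frac{h_2}{h_1}\min\{h_2,\sqrt n\}\Big).
\end{align}

\begin{Proof}
Let $\kappa=H_{12}+H_{21}=h_1+h_2$, so that $\pi_k\kappa=h_k$. Routes with a single label give $D_i(k)\le\tau_k/\pi_k$ and $D_i(2)\le\kappa+\tau_1/\pi_1$. Hence
\begin{align}
\Psi_i\le\pi_1v_i^{(1)}+\min\Big\{\pi_2v_i^{(2)},\ \pi_2\lambda_eh_2+\frac{\pi_2^2}{\pi_1}v_i^{(1)}\Big\}.
\end{align}
Since $\pi_1^2+\pi_2^2\le1$, Theorem~\ref{thm: main} gives \eqref{eq: twoupper}.

A route that uses the label other than $k$ has $c_k(\gamma)\ge\kappa$. Thus $\pi_kD_i(k)\ge\min\{\tau_k,h_k\}$, and item 1) of Lemma~\ref{lem: static} gives $\Psi_i\ge\frac12\sum_k\pi_k\min\{v_i^{(k)},\lambda_eh_k\}$.

Finally, delete the hitting times from \eqref{eq: cost}. For each pair $(j,j')$, the minimum of $\xi_{(j,j',l)}/\pi_l$ over $l$ is exponential with rate $\sum_l\pi_l\lambda^{(l)}_{j,j'}$. The least cost of a route is therefore the passage time in the averaged network. It follows that $\lambda_e\E[D_i(k)]\ge\bar v_i$, and so $\Psi_i\ge\bar v_i/2$. Now $v_i\ge\Psi_i/6$ gives \eqref{eq: twolower}.
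\end{Proof}

We next specialize to the setting of \cite{dynamic}. All statements concern the whole network, and no exceptional nodes are removed.

\begin{corollary}\label{cor: regimes}
Let $K=2$, $h_1,h_2=\Theta(h)$ and $f_1=O(f_2)$. Put $g=\frac1n\sum_{i}\min\{v_i^{(2)},h\}$. Then $\bar f=\Omega(\log n)$, and
\begin{align}\label{eq: sandwich}
v=\Omega(\bar f+g),\qquad v=O(f_1+g).
\end{align}
In particular, the following hold.
\begin{enumerate}
\item $v=O(f_1)$ if and only if $g=O(f_1)$.
\item If $\bar f=\Omega(f_1)$, for example if $f_1=\Theta(\log n)$, then $v=\Theta(f_1+g)$ for every $h$.
\item If $\max_iv_i^{(2)}=O(f_2)$ and $h=\Omega(f_1)$, then $v=\Theta(\min\{h,f_2\})$.
\item If $h=\Omega(\max_iv_i^{(2)})$, and in particular if $h=\Omega(n)$, then $v=\Theta(f_2)$.
\end{enumerate}
\end{corollary}

\begin{Proof}
Item 2) of Lemma~\ref{lem: static} applies to the averaged network. Averaging Theorem~\ref{thm: two} over $i$ gives \eqref{eq: sandwich}, and items 1) and 2) follow. Items 3) and 4) follow from \eqref{eq: sandwich}, the bounds
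\begin{align}
f_2\min\Big\{1,\frac{h}{\max_iv_i^{(2)}}\Big\}\le g\le\min\{h,f_2\},
\end{align}
and $v_i^{(2)}\le\lambda_en/\lambda$.
\end{Proof}

Since $g\le h$, item 1) contains the upper bound of \cite[Theorem~1]{dynamic}. Item 3) covers every vertex-transitive $G_2$. The threshold $n$ in item 4) is optimal for general topologies. To see this, let $G_1$ be fully-connected, and let $G_2$ consist of $\lfloor\sqrt n\rfloor$ cliques of size two and one clique on the remaining nodes. Then $f_2=\Theta(\sqrt n)$ by Lemma~\ref{lem: static}, while item 2) gives $v=\Theta(\log n+\min\{h,n\}/\sqrt n)$.

The lower bound in \cite[Theorem~1]{dynamic} is argued by replacing $G_2$ with $G_1$. This replacement can increase the age, because it destroys the routes that use both topologies. The next theorem shows how large the effect can be.

\begin{theorem}\label{thm: range}
Fix $0<\alpha<\beta<1$ and a function $w$ with $\log n\le w(n)\le n^\alpha$ for large $n$. For every sufficiently large power of two $n$, there are topologies $G_1$ and $G_2$ with $v_i^{(1)}=\Theta(n^\alpha)$ and $v_i^{(2)}=\Theta(n^\beta)$ for all $i$, such that the following holds. For every $h$, if $h_1,h_2=\Theta(h)$, then every node satisfies
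\begin{align}
v_i=\Theta\big(w+\min\{h,n^\beta\}\big).
\end{align}
\end{theorem}

With $w=\log n$ and $h=1$, the hypotheses of \cite[Theorem~1]{dynamic} hold, but $v=\Theta(\log n)=o(f_1)$. More generally, when $h=O(f_1)$ and all nodes have age $O(f_2)$ in $G_2$, \eqref{eq: sandwich} places $v$ between the orders $h+\log n$ and $f_1$. Theorem~\ref{thm: range} shows that every order in this range occurs with $f_1=\Theta(n^\alpha)$ and $f_2=\Theta(n^\beta)$. The running example hides this effect, since there $f_1$ already has the least possible order.

\begin{Proof}
Fix an integer $r\ge2$ with $\alpha/(r-1)\le\beta-\alpha$. Let $d$, $m$ and $b$ be the largest powers of two not exceeding $w$, $(n^\alpha/w)^{1/(r-1)}$ and $n^{1-\beta}$, respectively. Then $m^{r-1}d=\Theta(n^\alpha)$, and $b\ge2$ for large $n$. Moreover, $bm^rd\le n^{1-\beta+\alpha+\alpha/(r-1)}\le n$, so $b'=n/(bm^rd)$ is an integer. Writing $[s]=\{1,\ldots,s\}$, identify the nodes with the tuples
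\begin{align}
(x,x',y,z)\in[b]\times[b']\times[m]^r\times[d].
\end{align}

Both topologies are disjoint unions of cliques. Two nodes share a clique of $G_1$ if they agree in $y_2,\ldots,y_r$ and $z$. They share a clique of $G_2$ if they agree in $x'$ and $z$ and their vectors $y$ are cyclic shifts of each other. The cliques of $G_1$ have size $n/(m^{r-1}d)$, and those of $G_2$ have size between $b$ and $rb$. Item 3) of Lemma~\ref{lem: static} gives the stated static ages.

Let $\mathcal Z$ be the set of $n/d$ nodes with the same coordinate $z$ as $i$. No gossip link enters $\mathcal Z$, so every journey to $i$ begins with a source transmission into $\mathcal Z$. Hence $v_i\ge\lambda_ed/\lambda$. Also, \eqref{eq: twolower} gives $v_i=\Omega(\min\{h,n^\beta\})$. This proves the lower bound.

For the upper bound, fix $k$ and take the shortest source link with label $k$ into $\mathcal Z$. Its expected cost is $d/(\lambda\pi_k)=O(w)$, and its endpoint is independent of the lengths of the gossip links. From this endpoint we reach $i$ in $r$ rounds. In each round, we move within a clique of $G_1$ to set $x$, $x'$ and the current first entry of $y$ to their target values. We then move within a clique of $G_2$ to shift $y$ by one position.

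Each move follows a shortest path in its clique, and has expected cost $O(\log n)$ by Lemma~\ref{lem: static}. The label changes at most $2r+1$ times. Thus $\E[D_i(k)]=O(w+h)$. We also have $\E[D_i(k)]\le\E[\tau_k]/\pi_k=O(n^\beta)$. Theorem~\ref{thm: main} completes the proof.
\end{Proof}

The topologies in Theorem~\ref{thm: range} can be made connected. Let each node spread a fraction $1/n$ of its rate evenly over all other nodes. The original links keep at least half of their rates, so the upper bounds persist. The added rate into each node is $\lambda/n$. This at most doubles the total rate into a clique or into $\mathcal Z$, so the lower bounds persist as well.

We can now also show that the dependence on $K$ in Theorem~\ref{thm: main} is optimal.

\begin{corollary}\label{cor: optimal}
There is an absolute constant $c>0$ such that, for every $K\ge2$, some system with $K$ topologies has $v_i\ge cK\Psi_i$, and another has $v_i\le\Psi_i/(cK)$.
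\end{corollary}

\begin{Proof}
Take $\lambda=\lambda_e=1$. First, let all topologies equal one network $G$, and let all transition rates equal $q$. Then $v_i$ is the static age in $G$. As $q\to\infty$, the hitting times decrease to zero, so $D_i(k)$ decreases to the passage time in the averaged network, which is again $G$. Hence $\Psi_i\to v_i/K$.

Second, let $n\ge K^2$ be even and put $h=\sqrt n$. Let $G_1$ be a perfect matching, and let $G_2,\ldots,G_K$ be fully-connected. For $l\ge2$, put $q_{1l}=1/((K-1)h)$ and $q_{l1}=1/h$, with no other transitions. Merging the states $l\ge2$ gives a two-state system with both holding times equal to $h$. By \eqref{eq: twoupper} with the indices exchanged, $v_i=O(\sqrt n)$ with an absolute constant.

On the other hand, $\pi_1=1/2$ and $H_{1l}\ge(K-1)h$ for $l\ge2$. Thus $D_i(1)\ge\min\{\tau_1,(K-1)h\}$. Since $\E[\tau_1]\ge n/2$, item 1) of Lemma~\ref{lem: static} gives $\Psi_i\ge K\sqrt n/16$.
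\end{Proof}

\section{Bounded-Degree Topologies}\label{sec: balls}
Theorem~\ref{thm: range} shows that the static ages do not determine the age under fast switching. For bounded degrees, the missing information is the growth of balls in which the number of label changes is limited.

\begin{definition}
Fix $h>0$. For an integer $r\ge1$, let $\mathcal B_i^{(k)}(r)$ consist of $i$ and all nodes that have a path to $i$ of $m\le r$ gossip links, with labels $k_1,\ldots,k_m$, such that the sequence $k_1,\ldots,k_m,k$ changes value at most $r/h$ times. Let
\begin{align}
\rho_i^{(k)}=\min\big\{r\ge1:\ r\,|\mathcal B_i^{(k)}(r)|\ge n\big\}.
\end{align}
\end{definition}

\begin{theorem}\label{thm: balls}
Fix $K$, $\Delta$ and $\delta>0$. Suppose that, in each topology, every node has at most $\Delta$ incoming gossip links, each of rate at least $\delta$. Suppose also that every nonzero transition rate of the CTMC is $\Theta(1/h)$. Then $v_i=\Theta(\max_k\rho_i^{(k)})$ for every node $i$.
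\end{theorem}

For $K=1$ this is the rule of \cite[Theorem~1]{mm}, whose path counting we follow. As an example, let $n$ be even and split the ring of our running example into its two perfect matchings. Labels alternate along every path, so $|\mathcal B_i^{(k)}(r)|=\Theta(\min\{n,1+r/\max\{1,h\}\})$. Therefore
\begin{align}
v=\Theta\Big(\min\big\{n,\sqrt{n\max\{1,h\}}\big\}\Big).
\end{align}
For $1\ll h\ll n$, the age is $\Theta(\sqrt{nh})$. This differs in order from $h$, from both static ages, and from the age of the averaged network.

\begin{Proof}
The generators $hQ$ lie in a compact set of irreducible generators, on which stationary probabilities and hitting times between distinct states are positive and continuous. Hence $\pi_k=\Theta(1)$, and $H_{kl}=\Theta(h)$ for $k\ne l$. By Theorem~\ref{thm: main}, it is enough to prove $\E[D_i(k)]=\Theta(\rho)$, where $\rho=\rho_i^{(k)}$. We drop the indices from $\mathcal B$.

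For the upper bound, take the shortest source link with label $k$ into $\mathcal B(\rho)$. Its expected cost is $n/(\lambda\pi_k|\mathcal B(\rho)|)=O(\rho)$. Continue to $i$ along a path from the definition of $\mathcal B(\rho)$, fixed in advance for each starting node. Its links have total expected cost $O(\rho)$. Placing the label $k$ in front of $k_1,\ldots,k_m,k$ at most doubles the number of changes, so the changes also cost $O(\rho)$.

For the lower bound, let $n>1+K\Delta$, so that $\rho\ge2$. Put $r=\rho-1$, and note that $r|\mathcal B(r)|<n$. Choose a constant $\epsilon>0$ with $e\lambda\epsilon K\Delta\le1/4$ and $\epsilon h\le H_{ll'}$ for all $l\ne l'$. A route with $c_k(\gamma)<\epsilon r$ has at most $r/h$ changes of label.

If such a route has at most $r$ gossip links, then its source link enters $\mathcal B(r)$ and costs less than $\epsilon r$. The probability that such a source link exists is at most
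\begin{align}
|\mathcal B(r)|\sum_l\pi_l\frac{\lambda}{n}\,\epsilon r\le\lambda\epsilon\le\frac14 .
\end{align}
Otherwise, its last $r$ links form a path to $i$ of cost less than $\epsilon r$. There are at most $(K\Delta)^r$ paths of $r$ gossip links ending at $i$. The link costs along each are independent, with densities at most $\lambda$. The probability that one of these paths costs less than $\epsilon r$ is therefore at most
\begin{align}
(K\Delta)^r\frac{(\lambda\epsilon r)^r}{r!}\le(e\lambda\epsilon K\Delta)^r\le\frac14 .
\end{align}
Thus $\E[D_i(k)]\ge\epsilon r/2\ge\epsilon\rho/4$.
\end{Proof}

\appendix

\begin{ProofOf}{Lemma~\ref{lem: age}}
Let $U_t$ be the latest starting time of a journey contained in $(0,t]$, with $U_t=0$ if there is none. Then $N_i(t)=N_0(U_t)$. Since $U_t$ is independent of $N_0$, we have $\E[X_i(t)]=\lambda_e\E[t-U_t]$. For $0<x<t$, the events $\{t-U_t\ge x\}$ and $\{F(t-x)>t\}$ coincide. The Markov property at time $t-x$ gives
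\begin{align}
\E[X_i(t)]=\lambda_e\int_0^t\sum_k\Prob[\sigma_{t-x}=k]\,\Prob_k[T>x]\,dx .
\end{align}
The integrand is at most $e^{-\lambda x/n}$, and it converges to $\Prob_\pi[T>x]$ as $t\to\infty$. Dominated convergence proves the lemma.
\end{ProofOf}

\begin{ProofOf}{Lemma~\ref{lem: routes}}
Condition on $\sigma$. Let $\mathcal R_t$ consist of $n_0$ and the nodes reached from it by transmissions at increasing times in $(0,t]$. This is a time-inhomogeneous Markov process, in which $j'\notin\mathcal R_t$ joins at rate $\sum_{j\in\mathcal R_t}\lambda^{(\sigma_t)}_{j,j'}$. Node $i$ joins at time $T$.

We construct a second growing set from $\xi$, starting from $\{n_0\}$ at time $t_{n_0}=0$. When $j$ joins, at time $t_j$, each link $a=(j,j',k)$ starts a timer with initial value $\xi_a$. The timer runs down at unit speed while $\sigma_t=k$, and is paused otherwise. A node joins when the first timer on a link into it expires. By memorylessness, given the history of the set, the remaining values on links leaving the set are independent exponentials with their original rates. The second process therefore has the same jump rates as $\mathcal R_t$, and hence the same law.

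By construction, $t_{j'}$ is the minimum of $\phi_a(t_j)$ over links $a=(j,j',k)$. Each $\phi_a$ is nondecreasing, so induction along a route shows that $t_i$ is at most \eqref{eq: representation}. Conversely, follow minimizing links backwards from $i$. Since $\phi_a(t)>t$, the joining times strictly decrease, and we obtain a route whose value in \eqref{eq: representation} is $t_i$.
\end{ProofOf}

\begin{ProofOf}{Lemma~\ref{lem: local}}
The first inequality follows from $L_k(T)\le T$. For the second, let $\sigma_0\sim\pi$, fix $R>0$, and define
\begin{align}
\mathcal A&=\{(s,t):0\le s<t<\min\{F(s),R\}\},\\
\mathcal A'&=\{(s,t)\in\mathcal A:\sigma_s=\sigma_t\}.
\end{align}
We compare the areas of these sets for each outcome.

Put $s_0=0$ and $s_{p+1}=F(s_p)$. The times $s_1<s_2<\cdots$ are transmission times, so they tend to infinity almost surely. Let $\mathcal I_p=[s_p,s_{p+1})\cap[0,R)$. Let $d_p$ be its length, and let $d_{p,k}$ be the time that the CTMC spends in $k$ during $\mathcal I_p$. Since $F$ is nondecreasing,
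\begin{align}\label{eq: blocks}
s_{p+1}\le F(s)\le s_{p+2}\qquad\text{for }s\in\mathcal I_p .
\end{align}
By the upper bound in \eqref{eq: blocks}, the two coordinates of a point of $\mathcal A$ lie in the same interval or in consecutive intervals. Hence
\begin{align}
|\mathcal A|\le\sum_p\Big(\frac{d_p^2}{2}+d_pd_{p+1}\Big)\le\frac32\sum_pd_p^2 .
\end{align}
By the lower bound in \eqref{eq: blocks}, every pair $s<t$ in one interval belongs to $\mathcal A$. The Cauchy--Schwarz inequality then gives
\begin{align}
|\mathcal A'|\ge\frac12\sum_p\sum_kd_{p,k}^2\ge\frac1{2K}\sum_pd_p^2 .
\end{align}
Thus $|\mathcal A|\le3K|\mathcal A'|$.

By stationarity, $\E_\pi[|\mathcal A|]=\int_0^R\E_\pi[\min\{T,R-s\}]\,ds$. Also, for each $s$, the expected time spent in the state $\sigma_s$ during $(s,F(s))$ is $M$. Hence $\E_\pi[|\mathcal A'|]\le RM$. Dividing by $R$ and letting $R\to\infty$ gives $\E_\pi[T]\le3KM$.
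\end{ProofOf}

\begin{ProofOf}{Lemma~\ref{lem: chain}}
For item 1), the process $J_{ll'}(t)-q_{ll'}L_l(t)$ is a martingale. Stopping it at $\min\{S,t\}$ and using monotone convergence gives $\E_k[J_{ll'}(S)]=q_{ll'}\E_k[L_l(S)]$. Since $\sigma_S=\sigma_0$, each state is entered as often as it is left up to time $S$. Taking expectations shows that the vector $(\E_k[L_l(S)])_l$ solves the balance equations. It is therefore a multiple of $\pi$, and its entries sum to $\E_k[S]$.

For item 2), the departures from $k$ form a Poisson process on the clock $L_k$. Almost surely none occurs at the value $x$, so $\sigma_{S_x}=k$. The time $S_x$ equals $x$ plus the lengths of a Poisson number of excursions of finite mean, so $\E_k[S_x]<\infty$. Item 1) now gives $x=\pi_k\E_k[S_x]$.

For item 3), use the inner product $\langle u,u'\rangle=\sum_k\pi_k\overline{u(k)}u'(k)$ on complex functions on $\mathcal K$. Let $\mathcal V$ be the space of functions with $\pi$-mean zero, which has dimension $K-1$. The adjoint of $Q$ is given by $(Q^*u)(l)=\sum_k\pi_kq_{kl}u(k)/\pi_l$. Both $Q$ and $Q^*$ annihilate constants and preserve $\mathcal V$. By irreducibility, every nonzero $u\in\mathcal V$ satisfies
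\begin{align}\label{eq: dirichlet}
\operatorname{Re}\langle u,Qu\rangle=-\frac12\sum_{k\ne l}\pi_kq_{kl}|u(k)-u(l)|^2<0 .
\end{align}
In particular, $Q$ has an inverse $Q^{-1}$ on $\mathcal V$.

Let $g_l=\mathbf 1_{\{l\}}/\pi_l-1\in\mathcal V$. For $u\in\mathcal V$, we have $\langle g_l,u\rangle=u(l)$ and $\sum_l\pi_l\langle g_l,u\rangle g_l=u$. Put $\eta_l(k)=H_{kl}$. First-step analysis gives $(Q\eta_l)(k)=-1$ for $k\ne l$. Since $Q\eta_l$ has mean zero, $Q\eta_l=g_l$. Thus $\eta_l$ differs from $Q^{-1}g_l$ by a constant. Using $H_{ll}=0$, we obtain
\begin{align}
\sum_{k\ne l}\pi_kq_{kl}H_{kl}&=\sum_l\pi_l\,(Q^*\eta_l)(l)\\
&=\sum_l\pi_l\langle g_l,Q^*Q^{-1}g_l\rangle\\
&=\operatorname{tr}_{\mathcal V}(Q^*Q^{-1}).
\end{align}
If $\zeta$ is an eigenvalue of $Q^*Q^{-1}$, then $Q^*u=\zeta Qu$ for some nonzero $u\in\mathcal V$. Hence $\overline{\langle u,Qu\rangle}=\zeta\langle u,Qu\rangle$, and \eqref{eq: dirichlet} forces $|\zeta|=1$. The trace is therefore at most $K-1$.
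\end{ProofOf}

\begin{ProofOf}{Lemma~\ref{lem: static}}
For item 1), $\tau=\tau_k$ has the law of $T$ in the static network $G_k$. There, disjoint time intervals contain journeys independently, so $\Prob[\tau>s+t]\le\Prob[\tau>s]\,\Prob[\tau>t]$. Put $p=\Prob[\tau>h]$. If $p\ge1/2$, then $\E[\min\{\tau,h\}]\ge h/2$. Otherwise,
\begin{align}
\E[\tau]\le\sum_{m\ge0}p^m\int_0^h\Prob[\tau>x]\,dx\le2\,\E[\min\{\tau,h\}].
\end{align}

For item 2), the source and every node transmit at total rate $\lambda$. The set $\mathcal R_t$ from the proof of Lemma~\ref{lem: routes} thus grows at rate at most $\lambda|\mathcal R_t|$, which gives $\E[|\mathcal R_t|]\le e^{\lambda t}$. By Lemma~\ref{lem: age}, the average age is at least
\begin{align}
\lambda_e\int_0^{(\ln n)/\lambda}\Big(1-\frac{e^{\lambda t}}{n}\Big)dt\ge\frac{\lambda_e}{\lambda}(\ln n-1).
\end{align}

For item 3), when $j$ nodes of the clique hold an update, gossip delivers it to a new node at rate $\lambda j(s-j)/(s-1)$. The expected time to reach the whole clique from one node is therefore
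\begin{align}
\sum_{j=1}^{s-1}\frac{s-1}{\lambda j(s-j)}\le\frac{2(1+\ln s)}{\lambda}.
\end{align}
By the construction in the proof of Lemma~\ref{lem: routes}, this also bounds the expected distance between two of its nodes. The first source transmission into the clique takes mean time $n/(\lambda s)$, and no node of the clique is reached earlier. Lemma~\ref{lem: age} now gives both bounds on the age.
\end{ProofOf}

\end{document}
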